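# On nearly monotonic multidimensional item response theory – a sharp stability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** An item response function that is monotonic along every line of the ability space is known to be unidimensional. We require only that the success probability at the midpoint of two randomly chosen students lie between their own success probabilities, up to an average error ε. The main theorem states that, for a normal population, the largest possible mean distance of such an item from the unidimensional models is asymptotic to $1/(\pi\sqrt{2e\log(1/\varepsilon)})$, uniformly in the dimension $D\ge2$. The best constant is also found for every prescribed link function. For an arbitrary log-concave population the exact order is determined.

**AMS subject classifications:** Primary 62H05; secondary 60E15, 26B25, 62P15.

**Keywords and phrases:** item response theory, quasiaffine functions, stability, dimension free estimates.

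## 1. Introduction

Multidimensional item response theory (MIRT) lets the probability of a correct response depend on a vector of abilities. Antal [1] showed that if this dependence is smooth and monotonic along every line, then it passes through a single linear combination of the abilities. Functions monotonic along all lines are called quasiaffine in the theory of generalized convexity, where they had been described without smoothness (see [16; 11]).

These results need exact monotonicity on the whole space, including regions that contain practically no students. They give no information on an item that is monotonic approximately, or for most of the population. We solve that problem here. The hypothesis is reduced to the comparison of two random students with their midpoint, an average error ε is allowed, and the item is only assumed to be measurable.

For a normal population we prove that such an item is within

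$$\frac{1}{\pi\sqrt{2e\log(1/\varepsilon)}}+O\Big(\frac1{\log(1/\varepsilon)}\Big)$$

of a unidimensional item in mean absolute error. The error term does not depend on the dimension, and the leading constant is best possible in every dimension $D\ge2$. Antal's theorem follows on letting $\varepsilon\to0$. For a general log-concave population the correct order is the reciprocal of the upper ε-quantile in the direction of the thinnest tail.

The closest quantitative work concerns either functions of one variable or sets. Stability of monotonicity on an interval, in the uniform norm, is treated in [6]. Half-spaces in Gaussian space can be recognized by dimension free statistics [12; 13], whereas convexity alone has no dimension free test by collinear triples [4]. We use the stability theorem of Mossel and Neeman [13] for Borell's inequality [3]; finer versions for a single set are due to Eldan [5] and Heilman [7]. Such results can describe each level set of an item, but they do not make different level sets parallel, and this is what determines the rate and the constant. To our knowledge, no average-case stability theorem for real valued quasiaffine functions of several variables was previously available.

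Section 2 attaches a coefficient to every unidimensional model. Section 3 introduces the extremal model and the definition of near monotonicity, develops the main theorem through a sequence of lemmas, and closes with log-concave populations.

## 2. Unidimensional Item Response Theory

Let φ and Φ be the standard normal density and distribution function. A unidimensional model is given by a *link*, that is, a nondecreasing function $g:\mathbb R\to[0,1]$. Its *thresholds* are

$$s_u=\inf\{s: g(s)>u\}\in[-\infty,\infty],\qquad 0<u<1 .$$

Thus $\{g>u\}=(s_u,\infty)$, except possibly for the endpoint. Put

$$\kappa(g)=\frac1{\sqrt\pi}\inf_{t\in\mathbb R}\int_0^1|s_u-t|\,\varphi(s_u)\,du=\frac1{\sqrt\pi}\inf_{t\in\mathbb R}\int_{\mathbb R}|s-t|\,\varphi(s)\,dg(s),\tag{1}$$

where infinite thresholds contribute zero. For the normal ogive $g(s)=\Phi(\alpha s+\beta)$ with $\alpha>0$, the measure $\varphi\,dg$ is a multiple of a normal law, and

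$$\kappa(g)=\frac{\alpha}{\pi^{3/2}(1+\alpha^2)}\exp\Big(-\frac{\beta^2}{2(1+\alpha^2)}\Big).$$

Taking $t=0$ in (1) and using $|s|\varphi(s)\le\varphi(1)$ gives, for every link,

$$\kappa(g)\le\frac{\varphi(1)}{\sqrt\pi}=\frac1{\pi\sqrt{2e}} .\tag{2}$$

Equality holds for the link with jumps of size 1/2 at $-1$ and $1$, because $|1-t|+|1+t|\ge2$.

## 3. Nearly Monotonic Multidimensional Item Response Theory

### 3.1. Introduction

Let $V$ be a real vector space of dimension $D$. An *item* is a Borel function $f:V\to[0,1]$. A *population* is a probability measure μ on $V$ with a density and finite second moments. Throughout, $X$ and $Y$ are independent with law μ, and $Z=(X+Y)/2$.

All our notions are invariant under affine changes of coordinates. We therefore identify $V$ with $\mathbb R^D$ so that μ has mean zero and identity covariance. A normal population then becomes the standard Gaussian measure γ. For a unit vector $a$ and $s\in[-\infty,\infty]$ we write

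$$H(a,s)=\{x:\langle a,x\rangle>s\}.$$

For $0<\varepsilon<1$ we set

$$L=\log(1/\varepsilon),\qquad R=\sqrt{2L},$$

so that $\varepsilon=e^{-R^2/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Dependence on a dimension is shown by a subscript.

### 3.2. Basic Models

An item is *unidimensional* if it has the form $h(\langle a,x\rangle)$ with a link $h$ and a unit vector $a$. These are the trivial extensions of [1]; compare the generalized compensatory models of [17].

We say that an arbitrary item $f$ *has link* $g$ if $f(X)$ is distributed as $g(\xi)$ with ξ standard normal. Every item has a link, namely the quantile function of $f(X)$ composed with Φ.

The second model will be extremal. Let $\mu=\gamma$, $D\ge2$ and $N=R+1$. Choose a smooth $w:\mathbb R\to(0,\infty)$ that equals $1+y/N$ for $y\ge-R$ and is constant for $y\le-N$. Put $\tau_0(x)=x_1/w(x_2)$. The distribution function $\Psi(\sigma)=\mathbb E\,\Phi(\sigma w(X_2))$ of $\tau_0(X)$ is smooth and strictly increasing. The *fan model* with link $g$ is

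$$f=g\circ\tau,\qquad \tau=\Phi^{-1}\circ\Psi\circ\tau_0 .\tag{3}$$

Since $\tau(X)$ is standard normal, this item has link $g$, and it is smooth if $g$ is. In this model the second ability changes how sharply the item discriminates on the first.

### 3.3. Definition of Near Monotonicity

**Definition 1** *The* monotonicity defect *of an item is*

$$\delta(f)=\mathbb E\Big[\big(f(Z)-\max\{f(X),f(Y)\}\big)_++\big(\min\{f(X),f(Y)\}-f(Z)\big)_+\Big].$$

*The* modulus of stability *of the population is*

$$\omega_\mu(\varepsilon)=\sup_{\delta(f)\le\varepsilon}\ \inf_{h,a}\ \mathbb E\,|f(X)-h(\langle a,X\rangle)|,$$

*where $h$ runs over links and $a$ over unit vectors.*

If $f$ is monotonic on the segment $[X,Y]$ with probability at least $1-\varepsilon$, then $\delta(f)\le\varepsilon$. The fan model has this stronger property. Indeed, $\tau_0$ is linear fractional on $\{x_2\ge-R\}$, hence monotonic on every segment there, and $2\Phi(-R)\le\varepsilon$.

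A pair $(x,y)$ *violates* a set $A$ if $1_A(x)=1_A(y)\ne1_A((x+y)/2)$. The probability of a violation is $\delta(A):=\delta(1_A)$. For an item $f$ write $A_u=\{f>u\}$. By Fubini's theorem, for any other item $\tilde f$,

$$\delta(f)=\int_0^1\delta(A_u)\,du,\qquad \mathbb E|f(X)-\tilde f(X)|=\int_0^1\mu\big(A_u\triangle\{\tilde f>u\}\big)\,du .\tag{4}$$

### 3.4. Properties of Nearly Monotonic Items

In this section $\mu=\gamma$. In the lemmas $R$ exceeds a suitable absolute constant, and

$$S=2\sqrt{\log R}.$$

Then

$$2\Phi(-S)\le e^{-S^2/2}=R^{-2},\qquad \Phi(-S)\ge\varphi(S+1)\ge8R^{-3}.\tag{5}$$

#### 3.4.1. Two Half-Spaces

**Lemma 1** *Let $a,b$ be unit vectors at angle $\vartheta\in[0,\pi]$.*

*(a) For every $s\in\mathbb R$, $\ \gamma(H(a,s)\triangle H(b,s))\le\sqrt{2/\pi}\,\vartheta\,\varphi(s)$.*

*(b) If $0\le\psi\le\min\{\vartheta,\pi-\vartheta,1\}$, then for every $s\in\mathbb R$ and every Borel set $I\subset\mathbb R$,*

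$$\gamma\big(H(b,s)\triangle\{x:\langle a,x\rangle\in I\}\big)\ge\sqrt{2/\pi}\,\psi\,\varphi(s)-C\psi^3 .$$

*(c) If $-S-1\le s<t\le S+1$ and $\gamma(H(b,t)\setminus H(a,s))\le e^{\sqrt R}\varepsilon$, then $\vartheta\le(t-s)/R+2R^{-2}$.*

*Proof:* The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner [15]. Integrating from correlation 1 to correlation $\cos\vartheta$ gives, for $s\le t$,

$$\gamma(H(b,t)\setminus H(a,s))=\frac1{2\pi}\int_0^\vartheta\exp\Big(-\frac{(t-s)^2}{8\sin^2(\psi/2)}-\frac{(t+s)^2}{8\cos^2(\psi/2)}\Big)d\psi .\tag{6}$$

For $s=t$ the integrand is at most $e^{-s^2/2}$, which proves (a).

For (c), put $d=t-s\le2S+2$ and suppose that $\vartheta>d/R+2R^{-2}$. On the interval $d/R+R^{-2}\le\psi\le d/R+2R^{-2}$ we have $2\sin(\psi/2)\ge\psi-\psi^3/24\ge d/R+R^{-2}/2$. Hence

$$\frac{d}{2\sin(\psi/2)}\le R-\frac1{2d+1/R}\le R-\frac1{5S}.$$

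This interval contributes at least $(2\pi R^2)^{-1}\varepsilon\exp(R/(5S)-CS^2)$ to (6). That exceeds $e^{\sqrt R}\varepsilon$, a contradiction.

For (b) we may assume $0<\psi\le\vartheta\le\pi/2$, replacing $a$ by $-a$ if necessary. Let $(\xi,\zeta)$ be a standard normal pair with correlation $\cos\vartheta$, and let $p=\mathbb P(\zeta>s\mid\xi)$. The measure in question is at least $m(\vartheta):=\mathbb E\min\{p,1-p\}$. There is a Gaussian Markov chain $\zeta,\xi',\xi$ with successive correlations $\cos\psi$ and $\cos\vartheta/\cos\psi$, so Jensen's inequality gives $m(\vartheta)\ge m(\psi)$. Furthermore,

$$m(\psi)=\int\Phi\Big(-\frac{|y\cos\psi-s|}{\sin\psi}\Big)\varphi(y)\,dy=\tan\psi\int\Phi(-|z|)\,\varphi\Big(\frac s{\cos\psi}+z\tan\psi\Big)dz .$$

Expand φ about $s/\cos\psi$. The linear term integrates to zero, $\varphi''$ is bounded, and $\int\Phi(-|z|)\,dz=\sqrt{2/\pi}$. Since $y\varphi'(y)$ is bounded, $|\varphi(s/\cos\psi)-\varphi(s)|\le C\psi^2$. Thus $m(\psi)=\sqrt{2/\pi}\,\psi\varphi(s)+O(\psi^3)$, uniformly in $s$. ∎

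#### 3.4.2. A Single Level Set

Call a Borel set $A$ *regular, with threshold $s$*, if

$$\delta(A)\le R^2\varepsilon,\qquad \gamma(A)=\Phi(-s),\qquad |s|\le S .$$

Put $W=(X+Y)/\sqrt2$. This is a standard Gaussian vector having correlation $1/\sqrt2$ with each of $X$ and $Y$. Let $J(p,q)=\mathbb P(X\in H_p,W\in H_q)$, where $H_p,H_q$ are half-spaces with the same inner normal and with measures $p,q$.

We use the following special case of Theorem 1.4 of Mossel and Neeman [13]. There are absolute constants $c_0,C_0>0$ with this property in every dimension: if $A,B$ have measures $p,q\in(0,1)$ and $J(p,q)-\mathbb P(X\in A,W\in B)\le\zeta$, then some affine function λ satisfies

$$\mathbb E\,|1_A(X)-\Phi(\lambda(X))|\le C_0\,[p(1-p)q(1-q)]^{-C_0}\,\zeta^{c_0}.\tag{7}$$

To apply it we express the probability of a violation by pair correlations. Kalai [8] used the same device for Condorcet's paradox.

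**Lemma 2** *Let $c_1=c_0/2$. If $A$ is regular with threshold $s$, then $\gamma(A\triangle H(a,s))\le\varepsilon^{c_1}$ for some unit vector $a$.*

*Proof:* Let $B=\sqrt2A$, so that $Z\in A$ exactly when $W\in B$. Put $p=\gamma(A)$ and $q=\gamma(B)$. The indicator of a violation is

$$(1_A(X)-1_B(W))\,(1_A(Y)-1_B(W)).$$

Its expectation is $\delta(A)=p^2+q-2\,\mathbb P(X\in A,W\in B)$. The same product formed with $H_p,H_q$ in place of $A,B$ is nonnegative, so $p^2+q\ge2J(p,q)$. Therefore

$$J(p,q)-\mathbb P(X\in A,W\in B)\le\delta(A)/2 .$$

By the definition of a violation, $q\ge p^2-\delta(A)$ and $1-q\ge(1-p)^2-\delta(A)$. By (5), each of $p,1-p,q,1-q$ is thus at least $R^{-6}$. So (7) gives $\mathbb E|1_A(X)-\Phi(\lambda(X))|\le R^C\varepsilon^{c_0}$.

Rounding $\Phi(\lambda)$ to the indicator of $\{\lambda>0\}$ at most doubles the error. Replacing this set by a half-space of measure $p$ that contains it or is contained in it at most doubles the error again. Finally, $4R^C\varepsilon^{c_0}\le\varepsilon^{c_1}$. ∎

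The exponent $c_1$ is too small to give the best constant. The next lemma raises it to 1 outside a thin slab. The argument is a form of self-correction in the spirit of [2]. Errors are also weighted by their distance from the boundary in Eldan's estimate [5] for the noise stability of one set.

**Lemma 3** *With $A,s,a$ as in Lemma 2,*

$$\gamma\{x\in A\triangle H(a,s):|\langle a,x\rangle-s|\ge R^{-2}\}\le R^C\varepsilon .$$

*Proof:* Let $H=H(a,s)$, $H'=\sqrt2H$, $B=\sqrt2A$, and

$$E(\eta)=\{x\in A\triangle H:|\langle a,x\rangle-s|\ge\eta\},\qquad F(\eta)=\{w\in B\triangle H':|\langle a,w\rangle-\sqrt2s|\ge\eta\}.$$

For a set $U$ write $T_U(x)=\mathbb P((x+Y)/\sqrt2\in U)$. By symmetry, $T_U(w)$ also equals $\mathbb P(X\in U\mid W=w)$ and $\mathbb P(Y\in U\mid W=w)$. Nelson's hypercontractive inequality [14] at correlation $1/\sqrt2$ gives $\|T_U\|_{L^3(\gamma)}\le\|1_U\|_{L^2(\gamma)}$. Hence

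$$\gamma\{T_U>t\}\le t^{-3}\gamma(U)^{3/2}.\tag{8}$$

Let $\eta\le1$ and $\eta'=R^{-3}\eta$, and assume $\eta'\ge\varepsilon^{c_1}$. The conditional laws of $\langle a,X\rangle$ and $\langle a,Y\rangle$ given $W$, and of $\langle a,W\rangle$ given $X$, are normal with variance 1/2. Each gives mass at most $2\eta'$ to an interval of length $2\eta'$.

First condition on $W=w\in F(\eta)$. Put $d=\langle a,w\rangle-\sqrt2s$ and $\xi=\langle a,X-Y\rangle/\sqrt2$. Then ξ is standard normal, and $\langle a,X\rangle-s$ and $\langle a,Y\rangle-s$ equal $(d\pm\xi)/\sqrt2$. The event $|\xi|<\eta$ has probability at least $8\eta'$, and on it

$$1_H(X)=1_H(Y)=1_{H'}(w)\ne1_B(w).$$

This is a violation of $A$ unless $X$ or $Y$ lies in $A\triangle H$. Thus

$$\mathbb P(\text{violation}\mid W=w)\ge4\eta'-2T_{E(\eta')}(w).\tag{9}$$

Next condition on $X=x\in E(\eta)$. Consider the event that $\langle a,Y\rangle-s$ has modulus less than η and sign opposite to that of $\langle a,x\rangle-s$. It has probability at least $\eta\varphi(S+1)\ge8\eta'$, and on it

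$$1_A(x)=1_H(Y)\ne1_{H'}(W).$$

This is a violation unless $Y\in A\triangle H$ or $W\in B\triangle H'$. By Lemma 2,

$$\mathbb P(\text{violation}\mid X=x)\ge5\eta'-T_{F(\eta')}(x).\tag{10}$$

The right sides of (9) and (10) are at least $\eta'$ wherever the corresponding $T$ is at most $\eta'$. By (8),

$$\gamma(F(\eta))\le\frac{\delta(A)}{\eta'}+\frac{\gamma(E(\eta'))^{3/2}}{\eta'^3},\qquad \gamma(E(\eta))\le\frac{\delta(A)}{\eta'}+\frac{\gamma(F(\eta'))^{3/2}}{\eta'^3}.$$

Fix an even integer $k$ with $(3/2)^kc_1\ge1$, and let $\eta_j=R^{-2-3j}$ for $0\le j\le k$. Since $k$ is absolute, $\eta_k\ge\varepsilon^{c_1}$ for large $R$. Put $e_j=\gamma(E(\eta_j))$ for even $j$ and $e_j=\gamma(F(\eta_j))$ for odd $j$. Then

$$e_k\le\varepsilon^{c_1},\qquad e_j\le R^C\big(\varepsilon+e_{j+1}^{3/2}\big)\quad(0\le j<k).$$

Downward induction gives $e_j\le R^C\varepsilon^{\min\{1,(3/2)^{k-j}c_1\}}$, with $C$ enlarged at each of the $k$ steps. The case $j=0$ is the assertion. ∎

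#### 3.4.3. The Whole Item

Let $f$ have link $g$ and defect at most ε. Then $\gamma(A_u)=\Phi(-s_u)$, where the $s_u$ are the thresholds of $g$. Let $G$ be the measurable set of those $u\in(0,1)$ for which $A_u$ is regular. For each $u\in G$ choose $a_u$ by Lemma 2. The nesting of the level sets limits how fast this vector can turn.

**Lemma 4** *For $u,v\in G$, the angle between $a_u$ and $a_v$ is at most $|s_u-s_v|/R+3R^{-2}$.*

*Proof:* Let $u\le v$, so that $A_v\subset A_u$ and $s_u\le s_v$. Take a point $x$ of the wedge

$$H(a_v,s_v+R^{-2})\setminus H(a_u,s_u-R^{-2}).$$

If $x\notin A_v$, then $x$ lies in the exceptional set of Lemma 3 for $A_v$. Otherwise $x\in A_u$, and $x$ lies in the exceptional set for $A_u$. So the wedge has measure at most $2R^C\varepsilon\le e^{\sqrt R}\varepsilon$, and Lemma 1(c) applies. ∎

We can now prove the main theorem.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every normal population, every link $g$ and every $0<\varepsilon<1$.*

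*(a) If an item $f$ has link $g$ and $\delta(f)\le\varepsilon$, then for some unit vector $a$,*

$$\mathbb E\,|f(X)-g(\langle a,X\rangle)|\le\frac{\kappa(g)}{\sqrt{\log(1/\varepsilon)}}+\frac C{\log(1/\varepsilon)} .$$

*(b) If $D\ge2$, there is an item $f$ with link $g$ and $\delta(f)\le\varepsilon$, smooth if $g$ is smooth, such that for every unit vector $a$ and every Borel function $h:\mathbb R\to[0,1]$,*

$$\mathbb E\,|f(X)-h(\langle a,X\rangle)|\ge\frac{\kappa(g)}{\sqrt{\log(1/\varepsilon)}}-\frac C{\log(1/\varepsilon)} .$$

*Proof:* For bounded $R$ both assertions are trivial once $C$ is large. So we assume that $R$ is large.

(a) By (4), the levels with $\delta(A_u)>R^2\varepsilon$ form a set of measure at most $R^{-2}$. If $|s_u|>S$, then $\gamma(A_u\triangle H(a,s_u))\le2\Phi(-S)\le R^{-2}$ for every $a$. Hence, for every $a$,

$$\mathbb E|f(X)-g(\langle a,X\rangle)|\le2R^{-2}+\int_G\gamma(A_u\triangle H(a,s_u))\,du .\tag{11}$$

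We may assume that $G$ has positive measure. Let ν be the image under $u\mapsto s_u$ of the measure $\varphi(s_u)\,du$ on $G$, and let $t$ be its smallest median. A median minimizes the mean absolute deviation, so $\int|s-t|\,d\nu(s)\le\sqrt\pi\,\kappa(g)$.

Since $t$ lies in the support of ν, there is $v\in G$ with $|s_v-t|\le1/R$. Take $a=a_v$. Lemmas 2, 4 and 1(a) give, for every $u\in G$,

$$\gamma(A_u\triangle H(a,s_u))\le\varepsilon^{c_1}+\sqrt{2/\pi}\;\varphi(s_u)\Big(\frac{|s_u-t|}R+\frac4{R^2}\Big).$$

So the right side of (11) is at most $\sqrt2\,\kappa(g)/R+CR^{-2}$, as required.

(b) Take the fan model (3), whose defect was bounded in Section 3.3. For $|s|\le S$ put

$$\alpha(s)=\arcsin(s/N),\qquad b_s=(\cos\alpha(s),-\sin\alpha(s),0,\dots,0).$$

The set $\{\tau_0>N\tan\alpha(s)\}$ agrees with $H(b_s,s)$ on $\{x_2\ge-R\}$. In particular, its measure is within $\Phi(-R)$ of $\Phi(-s)$. The set $\{\tau>s\}$ is also a superlevel set of $\tau_0$, and its measure is exactly $\Phi(-s)$. Therefore

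$$\gamma(\{\tau>s\}\triangle H(b_s,s))\le2\Phi(-R)\le\varepsilon .\tag{12}$$

Fix $a$ and $h$. Projecting $a$ onto the first two coordinates, we find $\beta\in[-\pi/2,\pi/2]$ with $|\langle a,b_s\rangle|\le|\cos(\alpha(s)-\beta)|$ for all $|s|\le S$. Choose $t\in[-S,S]$ with $\alpha(t)$ nearest to β. Since $\alpha(S)\le\pi/8$, the angle between the lines $\mathbb Ra$ and $\mathbb Rb_s$ is at least

$$\min\{|\alpha(s)-\beta|,\ \pi-|\alpha(s)-\beta|\}\ge|\alpha(s)-\alpha(t)|\ge|s-t|/N .$$

Up to a null set, $A_u=\{\tau>s_u\}$. So (4), (12) and Lemma 1(b) give

$$\mathbb E|f(X)-h(\langle a,X\rangle)|\ge\frac{\sqrt{2/\pi}}N\int_{\{|s_u|\le S\}}|s_u-t|\,\varphi(s_u)\,du-C(S/N)^3-\varepsilon .$$

For $|s|>S$ we have $|s-t|\varphi(s)\le2S\varphi(S)\le SR^{-2}$. The integral is therefore at least $\sqrt\pi\,\kappa(g)-SR^{-2}$. As $N=R+1$, the right side is at least $\sqrt2\,\kappa(g)/R-CR^{-2}$. ∎

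#### 3.4.4. Interpretation of Main Theorem

Combining Theorem 1 with (2) and its case of equality gives the worst case over all links.

**Corollary 1** *For normal populations, uniformly in $D\ge2$,*

$$\omega_\mu(\varepsilon)=\frac1{\pi\sqrt{2e\log(1/\varepsilon)}}+O\Big(\frac1{\log(1/\varepsilon)}\Big).$$

Theorem 2 of [1] is contained in the limiting case. If $\delta(f)=0$, apply Theorem 1(a) with $\varepsilon\to0$ and pass to a convergent sequence of unit vectors. By (4) and Lemma 1(a), the limit $a$ satisfies $f=g(\langle a,\cdot\rangle)$ almost everywhere. If $f$ is continuous, it is then invariant under all translations orthogonal to $a$ and nondecreasing along $a$. So it is unidimensional everywhere.

Part (a) shows that additional cognitive dimensions do not weaken this rigidity: to leading order, the worst case already occurs in the plane. Part (b) shows that the rigidity is weak even for smooth items with a logistic or normal ogive link. A small distance $d$ from all unidimensional models is compatible with a defect as small as $\exp(-(\kappa(g)^2+o(1))/d^2)$, and by part (a) with no defect of smaller exponential order.

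### 3.5. Log-Concave Populations

The number $R$ is asymptotically the upper ε-quantile of the normal law. We now show that the corresponding quantile governs every population with a log-concave density ρ. Define $Q_a$ by $\mu(H(a,Q_a))=\varepsilon$, and let

$$r=r_\mu(\varepsilon)=\inf_{|a|=1}Q_a .$$

We use standard facts from [10, Section 5]. Marginals and one dimensional tail functions of log-concave laws are log-concave. A log-concave density on $\mathbb R^n$ with mean zero and identity covariance satisfies

$$\rho(x)\ge c_n\quad(|x|\le1/9),\qquad \rho(x)\le C_ne^{-c_n|x|}\quad(x\in\mathbb R^n).\tag{13}$$

The lower bound and $\sup\rho\le C_n$ are in Theorem 5.14 there. For the decay, the convex set $\{\rho\ge\rho(0)/e\}$ has bounded volume and contains a ball of fixed radius about the origin. It is therefore bounded in terms of $n$, and log-concavity along rays gives the estimate. With $n=1$, (13) yields $1/18\le r\le CL$ for small ε.

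The following lemma replaces (7). Here $|\cdot|$ applied to a set is Lebesgue measure. The sets of means in the proof are zonoid trimmed regions in the sense of [9].

**Lemma 5** *There are $k_D,\eta_D>0$ with the following property. Let $0<\eta\le\eta_D$, let $K\subset\mathbb R^D$ be convex of diameter at most $1/\eta$, and let $A$ be a Borel set. Suppose that the pairs in $K\times K$ violating $A$ have Lebesgue measure $\lambda\le\eta^{k_D}$. Then $|(A\triangle H(a,s))\cap K|\le2\eta$ for some unit vector $a$ and some $s\in[-\infty,\infty]$.*

*Proof:* Put $M=1/\eta$, $K_1=K\cap A$ and $K_0=K\setminus A$. If some $|K_i|<\eta$, take $s=\pm\infty$. Otherwise let $\Gamma_i$ be the nonempty convex set of means of probability densities bounded by $M1_{K_i}$.

Suppose that $\Gamma_0$ and $\Gamma_1$ are disjoint. Choose $a,s$ with $\langle a,\cdot\rangle\le s$ on $\Gamma_0$ and $\langle a,\cdot\rangle\ge s$ on $\Gamma_1$. Then $|K_0\cap H(a,s)|<\eta$, since otherwise the uniform density on this set would have its mean in $\Gamma_0\cap H(a,s)$. Likewise $|K_1\setminus H(a,s)|<\eta$, and we are done.

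It remains to exclude densities $p\le M1_{K_1}$ and $q\le M1_{K_0}$ with the same mean. Choose $n=2^m$ with $M^{10D+20}\le n<2M^{10D+20}$. For $j\le m$ let $p_j,q_j$ be the densities of the averages of $2^j$ independent samples from $p$ and from $q$. They are supported in $K$ and bounded by $n^DM$.

If a midpoint lies outside $A$, then an endpoint lies outside $A$ or the pair violates $A$. Thus

$$\int_{K_0}p_{j+1}\le2\int_{K_0}p_j+(n^DM)^2\lambda .$$

It follows that $\int_{K_0}p_m\le n^{2D+1}M^2\lambda$, and the same bound holds for $\int_{K_1}q_m$. If $k_D$ is large enough, then

$$\int p_mq_m\le2n^{3D+1}M^3\lambda<1 .\tag{14}$$

We contradict this by the usual Fourier proof of the local limit theorem. Let $U$ be the difference of independent samples from $p$ and $q$, and let χ be its characteristic function. Then $\mathbb EU=0$, $|U|\le M$, and $U$ has density at most $M$. By Plancherel's theorem,

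$$\int p_mq_m=\Big(\frac n{2\pi}\Big)^D\int\chi^n,\qquad \int|\chi|^2\le(2\pi)^DM .$$

For $\xi\ne0$ write $|\chi(\xi)|=\mathbb E\cos(\langle\xi,U\rangle-\theta)$ with a suitable θ. The variable $\langle\xi/|\xi|,U\rangle$ lies in $[-M,M]$ and has density at most $(2M)^D$. For $\beta\le1$, the points $y\in[-M,M]$ with $|\xi|y-\theta$ within β of $2\pi\mathbb Z$ have total length at most

$$(M|\xi|+2)\frac{2\beta}{|\xi|}\le\frac{6M\beta}{\min\{1,|\xi|\}} .$$

With $\beta=\min\{1,|\xi|\}/(12M(2M)^D)$ they carry probability at most 1/2. So for large $M$,

$$|\chi(\xi)|\le1-\tfrac12(1-\cos\beta)\le1-M^{-2D-3}\min\{1,|\xi|^2\}.$$

Hence $|\chi|^{n-2}\le e^{-M/2}$ when $|\xi|>n^{-2/5}$. This region contributes at most $(2\pi)^DMe^{-M/2}$ to $\int|\chi|^n$.

For $|\xi|\le n^{-2/5}$, Taylor's formula gives

$$n\log\chi(\xi)=-\tfrac n2\,\mathbb E\langle\xi,U\rangle^2+O(M^3n^{-1/5}),$$

and the error is $O(1/M)$. So $\operatorname{Re}\chi^n\ge0$ in this region, and $\operatorname{Re}\chi^n\ge1/2$ when $|\xi|\le1/(M\sqrt n)$. For large $M$ we obtain $\int p_mq_m\ge c_D(\sqrt n/M)^D>1$, contrary to (14). ∎

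Self-correction now removes the dimension from the exponent.

**Lemma 6** *Let μ be log-concave, and let ε be sufficiently small in terms of $D$. If $\delta(A)\le L\varepsilon$ and $1/L\le\mu(A)\le1-1/L$, then there is $H=H(a,s)$, with $s$ finite, such that*

$$\mu(A\triangle H)\le\frac1{2L},\qquad \mu\{x\in A\triangle H:|\langle a,x\rangle-s|\ge1\}\le\varepsilon^{1/9}.$$

*Proof:* By (13), the convex set $K=\{\rho\ge\varepsilon^{1/4}\}$ has diameter at most $C_DL$, and

$$\mu(K^c)\le\varepsilon^{1/8}\int\sqrt\rho\le C_D\varepsilon^{1/8}.$$

The violating pairs in $K\times K$ have Lebesgue measure at most $L\varepsilon^{1/2}\le\varepsilon^{1/3}$. Lemma 5 with $\eta=\varepsilon^{1/(3k_D)}$ gives $H=H(a,s)$ such that $E=(A\triangle H)\cap K$ has $|E|\le2\eta$. This proves the first bound. It also shows that $H$ and its complement have measure at least $1/(2L)$, so $s$ is finite.

We claim that $\langle a,Y\rangle$ falls in each of $(s-1,s)$ and $(s,s+1)$ with probability at least $1/(16L^2)$. Suppose that one of these intervals has probability below $1/(4L)$, and let $y$ lie in it. Each side of $y$ then has mass at least $1/(4L)$. By Chebyshev's inequality, at least $1/(8L)$ of this lies in $[-L,L]$. The density of $\langle a,Y\rangle$ is unimodal, so its value at $y$ dominates it on one side of $y$. That value is therefore at least $1/(16L^2)$, which proves the claim.

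Let $x\in E$ with $|\langle a,x\rangle-s|\ge1$. If $Y$ lies in the unit slab on the other side of $\partial H$, then $(x+Y)/2$ lies on the side of $x$. The pair $(x,Y)$ then violates $A$ unless $Y\in K^c\cup E\cup(2E-x)$. This union has measure at most $C_D(\varepsilon^{1/8}+\eta)\le1/(32L^2)$. So the set of such $x$ has measure at most $32L^2\delta(A)\le32L^3\varepsilon$. Adding $\mu(K^c)$ gives the second bound. ∎

**Theorem 2** *There are absolute constants $c,C>0$, and for each $D\ge2$ a number $\varepsilon_D>0$, such that every log-concave population in dimension $D$ satisfies*

$$\frac c{r_\mu(\varepsilon)}\le\omega_\mu(\varepsilon)\le\frac C{r_\mu(\varepsilon)}\qquad(0<\varepsilon\le\varepsilon_D).$$

*Proof:* We begin with two facts about the marginal density $\rho_\Pi$ on a plane Π through the origin. It satisfies (13) with absolute constants.

First, $\rho_\Pi(x)\ge\varepsilon^3$ for $|x|<r$. Otherwise $x$ can be separated from the convex set $\{\rho_\Pi\ge\varepsilon^3\}$. This gives a half-space $H(b,\langle b,x\rangle)$ of measure at most $\varepsilon^{3/2}\int\sqrt{\rho_\Pi}<\varepsilon$, although $\langle b,x\rangle<r\le Q_b$. By log-concavity we conclude that

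$$\rho_\Pi(x)\ge\rho_\Pi(0)^{29/30}\rho_\Pi(30x)^{1/30}\ge c\,\varepsilon^{1/10}\qquad(|x|<r/30).\tag{15}$$

Second, for unit vectors $a,b\in\Pi$,

$$\mu(H(a,s)\triangle H(b,s))\le C|a-b|\,e^{-c|s|}.\tag{16}$$

Indeed, a centered circle in Π meets this set in arcs of total angle at most $\pi|a-b|$, and misses it if its radius is below $|s|$. Now integrate (13) in polar coordinates.

*Upper bound.* Let $\delta(f)\le\varepsilon$. Let $G$ be the set of $u$ for which $A_u$ satisfies the hypotheses of Lemma 6, and let $H(a_u,t_u)$ be the resulting half-spaces. Take $u<v$ in $G$ with $a_u\ne a_v$, and put $M=\max\{|t_u|,|t_v|\}$. As in Lemma 4, the wedge $H(a_v,t_v+1)\setminus H(a_u,t_u-1)$ has measure at most $2\varepsilon^{1/9}$.

In a plane containing $a_u$ and $a_v$, this wedge contains the open unit disc centered at

$$x_0=2(M+2)\frac{a_v-a_u}{|a_v-a_u|^2}.$$

By (15) we must have $|x_0|+1>r/30$. Since $|x_0|\ge2$, this gives

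$$|a_u-a_v|\le120(M+2)/r .$$

Choose $v\in G$ with $|t_v|\le\inf_{u\in G}|t_u|+1$, and set $a=a_v$. If $G$ is empty, take any $a$. By (16) and $r\le CL$, for every $u\in G$,

$$\mu(A_u\triangle H(a,t_u))\le\frac1{2L}+\frac Cr(|t_u|+3)e^{-c|t_u|}\le\frac Cr .$$

For all $u\in(0,1)$ choose $\sigma_u\in[-\infty,\infty]$ with $\mu(H(a,\sigma_u))=\mu(A_u)$. For $u\in G$, replacing $t_u$ by $\sigma_u$ at most doubles the error. By (4), the levels outside $G$ contribute at most $3/L$ to $\int_0^1\mu(A_u\triangle H(a,\sigma_u))\,du$. Therefore the link $h(y)=\int_0^11_{\{y>\sigma_u\}}\,du$ satisfies $\mathbb E|f(X)-h(\langle a,X\rangle)|\le C/r$.

*Lower bound.* Rotate the coordinates so that $\mu(x_2>2r)\le\varepsilon$. By log-concavity of the tail,

$$\mu(x_2>4r)\le\varepsilon^2/\mu(x_2>0)\le\varepsilon/2 .$$

Now put $N=18r\ge1$ and

$$H_0=\{x_1>0\},\qquad H_1=\{x_1>(1-x_2/N)/20\},\qquad f=\tfrac12(1_{H_0}+1_{H_1}).$$

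On $\{x_2<N\}$ the item $f$ is a nondecreasing function of $x_1/(1-x_2/N)$, so $\delta(f)\le\varepsilon$. On the same set, $A_u$ agrees with $H_0$ for $u<1/2$ and with $H_1$ for $u\ge1/2$.

The normals of $H_0$ and $H_1$ make an angle of at least $1/(40N)$. So, for any unit vector $a$, one of these half-spaces is $H(b,s)$ with $|s|\le1/20$ and with $b$ at an angle $\vartheta\ge1/(80N)$ from $a$. In a plane containing $a$ and $b$, the set $H(b,s)\triangle H(a,t)$ contains a sector of angle ϑ with vertex $sb$, whatever the value of $t\in[-\infty,\infty]$. By (13), the part of this sector within distance 1/20 of the vertex has measure at least $c\vartheta$. Hence (4) gives, for every link $h$,

$$\mathbb E|f(X)-h(\langle a,X\rangle)|\ge c/N-\varepsilon .$$

Since $N=18r$ and $r\le CL$, the lower bound follows. ∎

The quantile $r_\mu(\varepsilon)$ tends to infinity exactly when the convex support of μ lies in no half-space. So a log-concave population has $\omega_\mu(\varepsilon)\to0$ if and only if its density is positive everywhere. Since $r\le CL$, no such population has a modulus of smaller order than $1/\log(1/\varepsilon)$.

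## 4. Conclusion

The unidimensionality of monotonic MIRT models survives when monotonicity is required only on average, and only for two students and their midpoint. Each level set is then close to a half-space. The boundaries of these half-spaces may still meet, but only where the population has almost no mass, and the distance to that region determines how far they can be from parallel.

For normal populations this gives the exact leading term for every link, with an error independent of the dimension. For log-concave populations it gives the exact order, with absolute constants. We have not determined the best constant in the latter case, nor whether the threshold $\varepsilon_D$ in Theorem 2 can be taken independent of $D$.

## References

[1] T. Antal. On multidimensional item response theory – a coordinate free approach. *Electron. J. Stat.*, 1:290–306, 2007.

[2] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 47:549–595, 1993.

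[3] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70:1–13, 1985.

[4] X. Chen, A. De, S. Nadimpalli, R. A. Servedio and E. Waingarten. Lower bounds for convexity testing. arXiv:2410.17958, 2024.

[5] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 201:561–624, 2015.

[6] W. Förg-Rob, K. Nikodem and Zs. Páles. Separation by monotonic functions. *Math. Pannon.*, 7:191–196, 1996.

[7] S. Heilman. A variational proof of robust Gaussian noise stability. arXiv:2108.04950, 2021.

[8] G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. in Appl. Math.*, 29:412–426, 2002.

[9] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 25:1998–2017, 1997.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

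[11] J. E. Martínez-Legaz. Quasiconvex duality theory by generalized conjugation methods. *Optimization*, 19:603–652, 1988.

[12] K. Matulef, R. O'Donnell, R. Rubinfeld and R. A. Servedio. Testing halfspaces. *SIAM J. Comput.*, 39:2004–2047, 2010.

[13] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 17:433–482, 2015. arXiv:1210.4126.

[14] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[15] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[16] W. A. Thompson, Jr. and D. W. Parke. Some properties of generalized concave functions. *Oper. Res.*, 21:305–313, 1973.

[17] J. Zhang and W. F. Stout. Conditional covariance structure of generalized compensatory multidimensional items. *Psychometrika*, 64:129–152, 1999.
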